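\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\FM}{\mathcal F}
\newcommand{\EM}{\mathcal E}
\newcommand{\OM}{\mathcal O}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Coupling Proof of the Limit Theorems for\\ Stochastic Gradient Descent with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet, Mijatovi\'c and Yang proved that, for stochastic gradients that are regularly varying with index $\alpha\in(1,2)$, the rescaled last iterate of stochastic gradient descent converges to the stationary law of an Ornstein--Uhlenbeck process driven by a stable L\'evy process. We give a short proof. Each gradient sample is coupled with one increment of the L\'evy process, and a single scalar recursion shows that the algorithm and the stationary process approach each other in $L^1$. The proof needs no moment rate for the iterates, no tightness argument and no limit theorem for sums of independent random variables. It works under weaker assumptions and gives convergence in Wasserstein distance. The same two lemmas yield the functional limit theorem for constant step size and the limit theorem for step size $c/n$.
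\end{abstract}

\section{Introduction}
\label{sec: intro}

Stochastic gradient descent (SGD), which goes back to Robbins and Monro \cite{RM}, minimizes an expected loss $\ell(\theta)=\EB\ell(\theta,\xi)$ over $\RB^d$ using one sample at a time. With $g(\theta,\xi)=\nabla\ell(\theta,\xi)$, i.i.d.\ samples $\xi_n$ and step sizes $\eta_n$, its iterates are
\begin{align}
\label{eq: sgd}
    \theta_{n+1}=\theta_n-\eta_n g(\theta_n,\xi_{n+1}).
\end{align}
If $\ell$ is strongly convex and the gradients have finite variance, the iterates fluctuate around the minimizer $\theta^*$ on the scale $\sqrt{\eta_n}$ and are asymptotically Gaussian \cite{Chung,Sacks}. Gradients observed in practice can have much heavier tails \cite{SSG}. For regularly varying gradients of index $\alpha\in(1,2)$ and $\eta_n=cn^{-\rho}$ with $\rho\in(0,1)$, the main theorem of Blanchet, Mijatovi\'c and Yang \cite[Theorem 4.1]{BMY} states that
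\begin{align}
\label{eq: main}
    \eta_n^{\frac1\alpha-1}b_1(\eta_n^{-1})(\theta_n-\theta^*)\Rightarrow Z_\infty.
\end{align}
Here $b_1$ is slowly varying and $Z_\infty$ has the stationary law of an Ornstein--Uhlenbeck (OU) process driven by an $\alpha$-stable L\'evy process $L$. The purpose of this paper is to prove \eqref{eq: main} with as little machinery as possible.

\paragraph*{Related literature on SGD with infinite variance}
Krasulina \cite{Kra} obtained a stable limit in dimension one, for noise in the domain of normal attraction. Wang et al.\ \cite{Wang} proved the rate $\EB\|\theta_n-\theta^*\|^p=\OM(\eta_n^{p-1})$ for $p\in(1,\alpha)$ in any dimension. We know of two proofs of \eqref{eq: main}. Both start from this rate and use it to replace \eqref{eq: sgd} by a linear recursion. They then proceed differently.
\begin{itemize}
    \item The proof in \cite{BMY} embeds the linear recursion in continuous time and identifies the driving noise through point processes. It concludes from the mixing of the OU process and from a separate tightness proof, which uses symmetrization, a Tauberian theorem and the Gnedenko--Kolmogorov criterion.
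    \item G{\l}owacki, Kulik and Soulier \cite[Theorem 4.5]{GKS} avoid the embedding and the tightness proof. They write the linear recursion as a sum of independent vectors weighted by matrix products, and verify for this triangular array the conditions of a stable limit theorem based on point processes. This is the simplest earlier proof known to us. It also covers growing mini-batches, which we do not consider.
\end{itemize}
Our proof dispenses with all three stages of the second argument: the moment rate, the linear recursion and the limit theorem for arrays.

Several of the ideas we use are old. Simons and Stout \cite{SS} proved convergence to stable laws by coupling each summand with a stable variable. Transport distances and couplings for L\'evy measures are developed in \cite{GHK,GKM}, and Lemma~\ref{lem: coupling} is a crude, qualitative relative of those constructions. The contraction of two SGD runs fed with the same samples is standard; see \cite{DDB}. Estimating the mean and the size of a one-step error separately is the pattern of Milstein's convergence theorem for numerical schemes \cite[Chapter 1]{MT}, and $\sqrt{1+\|x\|^2}$ is a familiar Lyapunov function. Chen, Jin, Xiao and Xu \cite{CJXX} obtain Wasserstein rates for decreasing-step Euler schemes whose innovations are exactly stable or Pareto. Our contribution is to combine these ideas, through a suitable cost function, into a direct proof of \eqref{eq: main}.

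\paragraph*{Technique overview}
We regard rescaled SGD as a numerical scheme for the stationary OU process $Z$, and measure errors with the cost
\begin{align*}
    w(x)=\min\{\|x\|,\|x\|^2\}.
\end{align*}
A rescaled gradient sample and an increment $L_\eta$ each have expected cost of order $\eta$. Since their tails agree, they can be coupled so that their difference has expected cost $o(\eta)$ (Lemma~\ref{lem: coupling}). Taylor's formula (Lemma~\ref{lem: step}) then shows that the difference $D_n$ between the rescaled iterate and $Z$ satisfies, for some $\lambda>0$,
\begin{align*}
    \EB V(D_{n+1})\le(1-\lambda\eta_n)\EB V(D_n)+o(\eta_n),
    \qquad V(x)=\sqrt{1+\|x\|^2}-1.
\end{align*}
Hence $D_n\to0$. No a priori bound on $\theta_n$ is needed, because the gradient is expanded only at the point given by $Z$, whose law is fixed. Symmetry of the noise plays no role.

Section~\ref{sec: pre} contains the assumptions. Sections~\ref{sec: constant} and~\ref{sec: decay} state the results, and Section~\ref{sec: app} gives an example. The proofs are in Section~\ref{sec: proof}; the whole proof of \eqref{eq: main} consists of Sections~\ref{sec: aux} and~\ref{sec: proof_decay}. Section~\ref{sec: conclusion} concludes.

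\paragraph*{Notations}
$\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write $\Rightarrow$ for weak convergence, $\overset{v}{\to}$ for vague convergence on $\RB^d\setminus\{0\}$, and $a\sim b$ for $a/b\to1$. The Wasserstein distance $\mathcal W_1$ is the infimum of $\EB\|X-Y\|$ over all couplings. The functions $w$ and $V$ are as above, and $w$ is also applied to scalars. The constant $C$ may change from line to line.

\section{Preliminaries}
\label{sec: pre}

Let $g$ be jointly measurable, let $h(\theta)=\EB g(\theta,\xi)=\nabla\ell(\theta)$, and let $h(\theta^*)=0$. Put
\begin{align*}
    W=g(\theta^*,\xi),\qquad W_n=g(\theta^*,\xi_n),\qquad H=\nabla h(\theta^*)=\nabla^2\ell(\theta^*).
\end{align*}
Thus $\EB W=0$. Apart from the symmetry of $H$, we never use that $g$ is a gradient. The starting point of the algorithm is independent of the samples.

\begin{assumption}[Regular variation]
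\label{asmp: tail}
The function $x\mapsto\PB(\|W\|>x)$ is regularly varying with index $-\alpha$, where $\alpha\in(1,2)$. There is a slowly varying function $b_1$ such that $s(\eta):=\eta^{1/\alpha}b_1(\eta^{-1})$ satisfies, as $\eta\to0$,
\begin{align*}
    \eta^{-1}\PB(\|s(\eta)W\|>1)\to1,\qquad \eta^{-1}\PB(s(\eta)W\in\cdot)\overset{v}{\to}\nu.
\end{align*}
In polar coordinates $x=u\omega$, the limit is $\nu(dx)=\alpha u^{-\alpha-1}du\,\mu(d\omega)$ for a probability measure $\mu$ on the unit sphere.
\end{assumption}

\begin{assumption}[Lipschitz gradients]
\label{asmp: lip}
There is an integrable $\Lambda(\xi)$ such that, for each pair $\theta,\theta'$, almost surely $\|g(\theta,\xi)-g(\theta',\xi)\|\le\Lambda(\xi)\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{asmp: convex}
The map $h$ is differentiable at $\theta^*$, and there is $m>0$ such that $\langle h(\theta)-h(\theta'),\theta-\theta'\rangle\ge m\|\theta-\theta'\|^2$ for all $\theta,\theta'$.
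\end{assumption}

The next assumption is not needed for the main theorem.

\begin{assumption}
\label{asmp: smooth}
The map $h$ is continuously differentiable and $\EB\Lambda(\xi)^2<\infty$.
\end{assumption}

All four follow from the hypotheses of \cite{BMY}.
\begin{itemize}
    \item Assumption~\ref{asmp: tail} is contained in their Assumption 2.5 at the single point $\theta^*$, with their $b_1$ and with $\nu=\nu(\theta^*,\cdot)$.
    \item Their Assumption 2.7 is Assumption~\ref{asmp: lip} with constant $\Lambda$.
    \item Strong convexity is part of their setting, and their Assumption 2.6 (uniform $p$-positive definiteness of the Hessian) strengthens it.
    \item Their Assumption 2.8 reads $\|h(\theta)-h(\theta')-\nabla h(\theta')(\theta-\theta')\|\le K\|\theta-\theta'\|^q$ for some $q\in(2-\frac1\alpha,\alpha)$. Apply it to the pairs $(\theta+v,\theta)$, $(\theta+v,\theta')$ and $(\theta,\theta')$ with $\|v\|=\|\theta-\theta'\|$. This gives $\|\nabla h(\theta)-\nabla h(\theta')\|\le6K\|\theta-\theta'\|^{q-1}$, so $h$ is continuously differentiable.
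\end{itemize}

Let $L$ be the L\'evy process with
\begin{align*}
    \EB e^{i\langle u,L_t\rangle}=\exp\Big(t\int\big(e^{i\langle u,x\rangle}-1-i\langle u,x\rangle\big)\nu(dx)\Big).
\end{align*}
In the notation of \cite{BMY}, its characteristics are $(0,\nu,-\gamma)$ with $\gamma=\int_{\|x\|>1}x\,\nu(dx)$. It is centered, has finite moments of every order $p<\alpha$, and satisfies $L_t\overset{d}{=}t^{1/\alpha}L_1$. For a positive definite matrix $A$, the equation
\begin{align}
\label{eq: ou}
    dZ_t=-AZ_t\,dt-dL_t
\end{align}
has a unique stationary law $\pi_A$, namely the law of $-\int_0^\infty e^{-At}dL_t$ \cite{SY}. This integral equals $-\int_0^\infty Ae^{-At}L_t\,dt$, so $\pi_A$ has a finite first moment.

We use three textbook facts.
\begin{itemize}
    \item[(F1)] (Karamata's theorem \cite[Section 1.5.6]{BGT}.) If a tail function $\bar F$ is regularly varying with index $-\alpha\in(-2,-1)$, then $\int_0^a x\bar F(x)dx\sim\frac{a^2\bar F(a)}{2-\alpha}$ and $\int_a^\infty\bar F(x)dx\sim\frac{a\bar F(a)}{\alpha-1}$ as $a\to\infty$.
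    \item[(F2)] (Karamata's representation \cite[Theorem 1.3.1]{BGT}.) A slowly varying function $b$ satisfies $b(x)\sim C\exp\int_1^x\varepsilon(t)t^{-1}dt$ for some $C>0$ and some bounded measurable $\varepsilon$ with $\varepsilon(t)\to0$.
    \item[(F3)] (\cite[Corollary 8.9]{Sato}.) If $f$ is bounded, continuous and zero near the origin, then $t^{-1}\EB f(L_t)\to\int f\,d\nu$ as $t\to0$.
\end{itemize}

\section{Constant step size}
\label{sec: constant}

Let $\bar\theta$ solve $\bar\theta'(t)=-h(\bar\theta(t))$, and let $(\theta_k^\eta)_{k\ge0}$ follow \eqref{eq: sgd} with all step sizes equal to $\eta$.

\begin{theorem}
\label{thm: constant}
Let Assumptions~\ref{asmp: tail}, \ref{asmp: lip} and \ref{asmp: smooth} hold. Suppose that the starting points are deterministic and that $\eta^{-1}s(\eta)(\theta_0^\eta-\bar\theta(0))\to z$. Then, as $\eta\to0$,
\begin{align*}
    \eta^{\frac1\alpha-1}b_1(\eta^{-1})\big(\theta^\eta_{\lfloor\cdot/\eta\rfloor}-\bar\theta(\cdot)\big)\Rightarrow Z
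\end{align*}
in the $J_1$ topology on $\mathbb D[0,\infty)$, where $dZ_t=-\nabla^2\ell(\bar\theta(t))Z_t\,dt-dL_t$ and $Z_0=z$.
\end{theorem}

This is \cite[Theorem 3.1]{BMY}. There the driving noise is described as an additive process with jump intensity $\nu(\bar\theta(t),dx)dt$, where $\nu(\theta,\cdot)$ is the tail measure of $g(\theta,\xi)$. Under the Lipschitz assumption of \cite{BMY}, the difference $g(\theta,\xi)-W$ is bounded for each $\theta$. Hence $\nu(\theta,\cdot)=\nu$, and that additive process is $L$. The sign of $dL_t$ is discussed in the next section.

\section{Decaying step size}
\label{sec: decay}

The following is the main theorem.

\begin{theorem}
\label{thm: decay}
Let Assumptions~\ref{asmp: tail}, \ref{asmp: lip} and \ref{asmp: convex} hold, and let $\eta_n=cn^{-\rho}$ with $c>0$ and $\rho\in(0,1)$. Then
\begin{align*}
    \eta_n^{\frac1\alpha-1}b_1(\eta_n^{-1})(\theta_n-\theta^*)\Rightarrow Z_\infty=-\int_0^\infty e^{-Ht}dL_t,
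\end{align*}
whose law is the stationary law $\pi_H$ of $dZ_t=-HZ_t\,dt-dL_t$. If $\EB\|\theta_1\|<\infty$, the convergence also holds in $\mathcal W_1$.
\end{theorem}

The arXiv version of \cite{BMY} prints $+dL_t$ in the limiting equations. Since $\nu$ is the tail measure of the gradient, and \eqref{eq: sgd} subtracts the gradient, the sign should be negative. The theorem is restated with the negative sign in \cite[Theorem 1]{BGY}. The two versions agree when $\nu$ is symmetric.

For $\rho=1$ the growth of the normalization contributes to the drift, and we recover \cite[Corollary 4.3]{BMY}.

\begin{corollary}
\label{cor: linear}
Let Assumptions~\ref{asmp: tail}--\ref{asmp: smooth} hold and let $\eta_n=c/n$ with $c>0$. Suppose that $\kappa:=(1-\frac1\alpha)/c$ is smaller than the least eigenvalue $\sigma_{\min}(H)$ of $H$. Then $\eta_n^{\frac1\alpha-1}b_1(\eta_n^{-1})(\theta_n-\theta^*)\Rightarrow\pi_{H-\kappa I}$.
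\end{corollary}

\section{Application}
\label{sec: app}

Consider least squares in the model $y=x^\top\theta^*+\varepsilon$. Let $\varepsilon$ be symmetric and independent of $x$, with $\PB(|\varepsilon|>t)=t^{-\alpha}$ for $t\ge1$. Then $g(\theta,\xi)=xx^\top(\theta-\theta^*)-x\varepsilon$. Suppose only that $H=\EB xx^\top$ is finite and positive definite. Assumptions~\ref{asmp: lip} and~\ref{asmp: convex} hold with $\Lambda=\|x\|^2$ and $m=\sigma_{\min}(H)$. For a Borel subset $S$ of the sphere and an independent uniform sign $\zeta$, monotone convergence gives, as $t\to\infty$,
\begin{align*}
    t^\alpha\PB\Big(\|W\|>t,\ \tfrac{W}{\|W\|}\in S\Big)
    =\EB\Big[\min\{t,\|x\|\}^\alpha;\ \tfrac{\zeta x}{\|x\|}\in S\Big]
    \to\EB\Big[\|x\|^\alpha;\ \tfrac{\zeta x}{\|x\|}\in S\Big].
\end{align*}
So Assumption~\ref{asmp: tail} holds with $b_1=(\EB\|x\|^\alpha)^{-1/\alpha}$, and Theorem~\ref{thm: decay} applies. A deterministic Lipschitz constant would require bounded covariates.

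\section{Proofs}
\label{sec: proof}

\subsection{Auxiliary Lemmas}
\label{sec: aux}

The cost $w$ is increasing in $\|x\|$ and satisfies $w(x)\le\|x\|^p$ for $p\in[1,2]$. Moreover,
\begin{align}
    &w(x+y)\le4w(x)+4w(y),\label{eq: w_sum}\\
    &\EB w(\eta Y)=\eta\,\EB\min\{\|Y\|,\eta\|Y\|^2\}=o(\eta)\quad\text{as $\eta\to0$, if $\EB\|Y\|<\infty$}.\label{eq: w_small}
\end{align}
The first bound follows from $\|x+y\|\le2\max\{\|x\|,\|y\|\}$, and the second from dominated convergence.

\begin{lemma}[Coupling one sample with one increment]
\label{lem: coupling}
Let Assumption~\ref{asmp: tail} hold, let $\eta_n\to0$ and let $s_n\sim s(\eta_n)$. There are couplings $Q_n$ of the sample $\xi$ and the process $L$ such that $\EB_{Q_n}w(s_nW-L_{\eta_n})=o(\eta_n)$.
\end{lemma}

\begin{proof}
Put $U_n=s_nW$ and $U_n'=L_{\eta_n}$. We first check that both $Y_n=U_n$ and $Y_n=U_n'$ satisfy
\begin{align}
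\label{eq: two_limits}
    \eta_n^{-1}\PB(Y_n\in\cdot)\overset{v}{\to}\nu,
    \qquad
    \eta_n^{-1}\EB w(Y_n)\to\frac2{2-\alpha}+\frac1{\alpha-1}=\int w\,d\nu.
\end{align}
The first limit follows from Assumption~\ref{asmp: tail} and from (F3), respectively. In both cases $Y_n\overset{d}{=}Y/a_n$, where $a_n\to\infty$, the tail $\bar F$ of $\|Y\|$ is regularly varying with index $-\alpha$, and $\bar F(a_n)\sim\eta_n$. For $U_n'$ this holds with $Y=L_1$, since $\PB(\|L_1\|>x)=\PB(\|L_{x^{-\alpha}}\|>1)\sim x^{-\alpha}$ by (F3). The second limit now follows from (F1) and
\begin{align*}
    \EB w(Y/a)=a^{-2}\int_0^a2x\bar F(x)\,dx+a^{-1}\int_a^\infty\bar F(x)\,dx.
\end{align*}

Fix $\varepsilon>0$. Choose disjoint cubes $S_1,\dots,S_k$, bounded away from the origin, with $\nu(S_j)>0=\nu(\partial S_j)$ and
\begin{align*}
    \int_{(\bigcup_jS_j)^c}w\,d\nu<\varepsilon,\qquad\sum_j\nu(S_j)\diam S_j<\varepsilon.
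\end{align*}
For this, take a large annulus and then a fine grid, shifted so that its hyperplanes are $\nu$-null, and keep the cells of positive mass that meet the annulus.

We place $U_n$ and $U_n'$ in the same cube as often as possible. Let $P$ and $P'$ be the laws of $\xi$ and $L$, and put $p_j=\min\{P(U_n\in S_j),P'(U_n'\in S_j)\}$. By \eqref{eq: two_limits}, both probabilities, and hence $p_j$, are asymptotic to $\eta_n\nu(S_j)$. For large $n$ define
\begin{align*}
    P_j=P(\,\cdot\mid U_n\in S_j),\qquad P_0=P-\sum_{j=1}^kp_jP_j\ge0,
\end{align*}
and define $P_j'$ and $P_0'$ likewise. Then
\begin{align*}
    Q=\sum_{j=1}^kp_j\,P_j\otimes P_j'+\frac{P_0\otimes P_0'}{1-\sum_jp_j}
\end{align*}
has marginals $P$ and $P'$. By \eqref{eq: w_sum},
\begin{align*}
    \EB_Qw(U_n-U_n')\le\sum_jp_j\diam S_j+4\int w(U_n)\,dP_0+4\int w(U_n')\,dP_0'.
\end{align*}
By \eqref{eq: two_limits},
\begin{align*}
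    \frac1{\eta_n}\int w(U_n)\,dP_0
    =\frac{\EB w(U_n)}{\eta_n}-\sum_j\frac{p_j}{P(U_n\in S_j)}\cdot\frac{\EB[w(U_n);U_n\in S_j]}{\eta_n}
    \to\int_{(\bigcup_jS_j)^c}w\,d\nu,
\end{align*}
and the same holds for $U_n'$. Thus the infimum of $\EB w(U_n-U_n')$ over all couplings is at most $9\varepsilon\eta_n$ for large $n$. As $\varepsilon$ is arbitrary, the infimum is $o(\eta_n)$. Choose $Q_n$ within $\eta_n^2$ of it.
\end{proof}

\begin{lemma}[One step]
\label{lem: step}
Let $D'=D-\eta\Gamma+\EM$, where $\eta>0$, the vectors $D$ and $\EM$ are integrable, and $D$ is measurable with respect to a $\sigma$-field $\FM$. Suppose that
\begin{align*}
    \|\Gamma\|\le K\|D\|,\qquad\langle D,\EB[\Gamma|\FM]\rangle\ge\lambda\|D\|^2,
\end{align*}
where $K\ge0$ is integrable and independent of $\FM$, and $\lambda\in\RB$. Put $\bar\lambda=\min\{\lambda,2\lambda\}$ and $\delta=4\EB w(\eta K)$. Then
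\begin{align*}
    \EB[V(D')|\FM]\le(1-\bar\lambda\eta+\delta)V(D)+\delta+\big\|\EB[\EM|\FM]\big\|+4\EB[w(\EM)|\FM].
\end{align*}
\end{lemma}

\begin{proof}
Let $N=1+V(D)=\sqrt{1+\|D\|^2}$ and $y=D'-D$. Then
\begin{align*}
    V(D+y)-V(D)-\frac{\langle D,y\rangle}{N}\le\min\Big\{\frac{\|y\|^2}{2N},\,2\|y\|\Big\}.
\end{align*}
The first bound is $\sqrt{N^2+u}\le N+u/(2N)$ with $u=2\langle D,y\rangle+\|y\|^2$. The second holds because $V$ is $1$-Lipschitz and $\|D\|\le N$. Now either $\|y\|\le2\eta KN$ or $\|y\|\le2\|\EM\|$. The minimum is at most $4Nw(\eta K)$ in the first case and at most $4w(\EM)$ in the second. Taking conditional expectations,
\begin{align*}
    \EB[V(D')|\FM]\le V(D)-\lambda\eta\frac{\|D\|^2}{N}+\big\|\EB[\EM|\FM]\big\|+\delta N+4\EB[w(\EM)|\FM].
\end{align*}
Finally, $\|D\|^2/N=(1+1/N)V(D)$ lies between $V(D)$ and $2V(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: decay}}
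\label{sec: proof_decay}

Translate so that $\theta^*=0$. By conditioning on $\theta_1$, we may assume that $\EB\|\theta_1\|<\infty$. Every $\theta_n$ is then integrable, by Assumption~\ref{asmp: lip}.

Set $\kappa=0$ if $\rho<1$. For later use we also allow $\rho=1$, provided that $\kappa:=(1-\frac1\alpha)/c<m$. In both cases $A=H-\kappa I$ is positive definite, and we prove convergence to $\pi_A$ in $\mathcal W_1$.

\paragraph*{Step 1: Rescaling}
The normalization $s(\eta_n)/\eta_n$ is $n^\beta$ times a slowly varying function of $n$, where $\beta=\rho(1-\frac1\alpha)$. By (F2) there is a positive sequence $r_n\sim s(\eta_n)/\eta_n$ with $r_{n+1}/r_n=1+(\beta+o(1))/n$. Thus
\begin{align*}
    r_n\to\infty,\qquad \frac{r_{n+1}}{r_n}=1+\kappa_n\eta_n\ \text{ with }\ \kappa_n\to\kappa,\qquad s_n:=r_{n+1}\eta_n\sim s(\eta_n).
\end{align*}
For $X_n=r_n\theta_n$, the recursion \eqref{eq: sgd} reads
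\begin{align}
\label{eq: X}
    X_{n+1}=X_n-\eta_nB_n(X_n)-s_nW_{n+1},\qquad
    B_n(x):=r_{n+1}\big[g(x/r_n,\xi_{n+1})-g(0,\xi_{n+1})\big]-\kappa_nx.
\end{align}
The random map $B_n$ vanishes at $0$, and its mean $\bar B_n(x)=r_{n+1}h(x/r_n)-\kappa_nx$ converges to $Ax$ for every $x$. Put $\lambda=(m-\kappa)/2$ and $K_n=C(1+\Lambda(\xi_{n+1}))$, with a fixed large $C\ge\|A\|$. By Assumptions~\ref{asmp: lip} and~\ref{asmp: convex}, for large $n$,
\begin{align}
\label{eq: B}
    \|B_n(x)-B_n(z)\|\le K_n\|x-z\|,\qquad
    \langle x-z,\bar B_n(x)-\bar B_n(z)\rangle\ge\lambda\|x-z\|^2.
\end{align}

\paragraph*{Step 2: Coupling}
Let $(\xi_{n+1},L^{(n)})$, $n\ge1$, be independent pairs with the laws $Q_n$ of Lemma~\ref{lem: coupling}. Let $Z_0$ have law $\pi_A$, and take $\theta_1$, $Z_0$ and the pairs to be independent. With $t_n=\sum_{k<n}\eta_k$, define
\begin{align*}
    L_0=0,\qquad L_{t_n+u}=L_{t_n}+L^{(n)}_u\quad(0\le u\le\eta_n).
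\end{align*}
The samples are i.i.d., and $L$ is a L\'evy process with the law given in Section~\ref{sec: pre}. Let $Z$ solve \eqref{eq: ou} from $Z_0$, so that every $Z_t$ has law $\pi_A$. Let $\FM_n$ be generated by $\theta_1$, $Z_0$ and the first $n-1$ pairs. Then $X_n$ and $Z_{t_n}$ are $\FM_n$-measurable, and the $n$th pair is independent of $\FM_n$.

Subtracting \eqref{eq: ou} from \eqref{eq: X}, we find that $D_n=X_n-Z_{t_n}$ satisfies
\begin{align}
\label{eq: D}
    D_{n+1}=D_n-\eta_n\big[B_n(X_n)-B_n(Z_{t_n})\big]+\EM_n,
\end{align}
where
\begin{align*}
    \EM_n=\eta_n\big[AZ_{t_n}-B_n(Z_{t_n})\big]+J_n+\big[L^{(n)}_{\eta_n}-s_nW_{n+1}\big],
    \qquad J_n=A\int_{t_n}^{t_{n+1}}(Z_t-Z_{t_n})\,dt.
\end{align*}
Note that $\EM_n$ does not involve the iterates.

\paragraph*{Step 3: The one-step error}
By \eqref{eq: ou} and stationarity, $\EB\|Z_{t+u}-Z_t\|\le u\|A\|\,\EB\|Z_0\|+u^{1/\alpha}\EB\|L_1\|$. Hence $\EB\|J_n\|=o(\eta_n)$. The last bracket in $\EM_n$ is centered and independent of $\FM_n$. Therefore
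\begin{align}
\label{eq: mean}
    \EB\big\|\EB[\EM_n|\FM_n]\big\|\le\eta_n\EB\|AZ_0-\bar B_n(Z_0)\|+\EB\|J_n\|=o(\eta_n),
\end{align}
by dominated convergence, as $\|\bar B_n(x)\|\le C\|x\|$.

The first bracket in $\EM_n$ has norm at most $2K_n\|Z_{t_n}\|$. This is a product of independent integrable variables, and its law does not depend on $n$. So the three terms of $\EM_n$ each have expected cost $o(\eta_n)$: the first by \eqref{eq: w_small}, the second because $w(J_n)\le\|J_n\|$, and the third by Lemma~\ref{lem: coupling}. By \eqref{eq: w_sum},
\begin{align}
\label{eq: cost}
    \EB w(\EM_n)=o(\eta_n).
\end{align}

\paragraph*{Step 4: Contraction}
By \eqref{eq: B}, Lemma~\ref{lem: step} applies to \eqref{eq: D}, and $\delta=o(\eta_n)$ by \eqref{eq: w_small}. With \eqref{eq: mean} and \eqref{eq: cost}, it shows that $v_n=\EB V(D_n)$ satisfies, for large $n$,
\begin{align}
\label{eq: recursion}
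    v_{n+1}\le(1-\lambda\eta_n/2)\,v_n+o(\eta_n).
\end{align}
For each $\varepsilon>0$ we thus eventually have $(v_{n+1}-\varepsilon)^+\le(1-\lambda\eta_n/2)(v_n-\varepsilon)^+$. Since $\sum_n\eta_n=\infty$, it follows that $v_n\to0$. Jensen's inequality gives $\sqrt{1+(\EB\|D_n\|)^2}\le1+v_n$, so
\begin{align*}
    \EB\|r_n\theta_n-Z_{t_n}\|\to0.
\end{align*}
As $Z_{t_n}$ has law $\pi_A$ and $r_n\sim\eta_n^{\frac1\alpha-1}b_1(\eta_n^{-1})$, the theorem is proved.\qed

\subsection{Proof of Corollary~\ref{cor: linear}}

If $\kappa<m$, the result was proved in Section~\ref{sec: proof_decay}. We reduce to that case by localizing. As before, let $\theta^*=0$ and $\EB\|\theta_1\|<\infty$.

Fix $p\in(1,\alpha)$, and let $\FM_n=\sigma(\theta_1,\xi_2,\dots,\xi_n)$. Apply Lemma~\ref{lem: step} with $D=\theta_n$, $\Gamma=g(\theta_n,\xi_{n+1})-W_{n+1}$, $\EM=-\eta_nW_{n+1}$ and $\lambda=m$. Since $w(x)\le\|x\|^p$, for large $n$,
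\begin{align*}
    \EB[V(\theta_{n+1})|\FM_n]\le(1-m\eta_n/2)V(\theta_n)+Cn^{-p}.
\end{align*}
As after \eqref{eq: recursion}, $\EB V(\theta_n)\to0$. Also, $V(\theta_n)+C\sum_{k\ge n}k^{-p}$ is eventually a nonnegative supermartingale, so it converges almost surely. By Fatou's lemma its limit is zero. Thus $\theta_n\to0$ almost surely.

Choose $0<\varepsilon<\sigma_{\min}(H)-\kappa$. By Assumption~\ref{asmp: smooth}, $R(\theta)=h(\theta)-H\theta$ is $\varepsilon$-Lipschitz on some closed ball $\mathcal B$ centered at $0$. Let $\Pi$ be the projection onto $\mathcal B$, and set
\begin{align*}
    \widetilde g(\theta,\xi)=g(\theta,\xi)-R(\theta)+R(\Pi\theta).
\end{align*}
This field equals $g$ on $\mathcal B$ and has mean $H\theta+R(\Pi\theta)$. It therefore satisfies Assumptions~\ref{asmp: tail}--\ref{asmp: convex} with the same $W$ and $H$, and with $m$ replaced by $\sigma_{\min}(H)-\varepsilon>\kappa$.

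Fix $M$, and run \eqref{eq: sgd} with $\widetilde g$ from $\widetilde\theta_M=\theta_M$, using the same samples. The starting index plays no role in Section~\ref{sec: proof_decay}, so $\eta_n^{-1}s(\eta_n)\widetilde\theta_n\Rightarrow\pi_{H-\kappa I}$. The two runs coincide on the event $\{\theta_n\in\mathcal B\text{ for all }n\ge M\}$, whose probability tends to $1$ as $M\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm: constant}}

Fix $T>0$ and let $\eta\to0$ along an arbitrary sequence in $(0,1)$. Write
\begin{align*}
    s=s(\eta),\qquad r=s/\eta,\qquad t_k=k\eta,\qquad[t]=\eta\lfloor t/\eta\rfloor,\qquad A_t=\nabla h(\bar\theta(t)).
\end{align*}
Since $1<\alpha<2$, we have $s\to0$, $r\to\infty$ and $s^2/\eta\to0$. Sums and maxima below run over $0\le k\le T/\eta$.

\paragraph*{Step 1: Coupling}
Construct $L$ and $(\FM_k)$ as in Section~\ref{sec: proof_decay}, from i.i.d.\ pairs $(\xi_{k+1},L^{(k)})$, $k\ge0$, given by Lemma~\ref{lem: coupling}. Let $Z$ solve $dZ_t=-A_tZ_t\,dt-dL_t$ with $Z_0=z$. Its law does not depend on $\eta$. By the inequalities of Gronwall and Doob, $Z^*=\sup_{t\le T+1}\|Z_t\|$ is integrable.

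Put $X_k=r(\theta_k^\eta-\bar\theta(t_k))$, $D_k=X_k-Z_{t_k}$ and
\begin{align*}
    B_k(x)&=r\big[g(\bar\theta(t_k)+x/r,\xi_{k+1})-g(\bar\theta(t_k),\xi_{k+1})\big],\\
    M_k&=g(\bar\theta(t_k),\xi_{k+1})-h(\bar\theta(t_k))-W_{k+1},\\
    J_k&=\int_{t_k}^{t_{k+1}}\Big(A_tZ_t-A_{t_k}Z_{t_k}+r\big[h(\bar\theta(t))-h(\bar\theta(t_k))\big]\Big)dt.
\end{align*}
Then \eqref{eq: D} holds with step size $\eta$ and
\begin{align*}
    \EM_k=\eta\big[A_{t_k}Z_{t_k}-B_k(Z_{t_k})\big]+J_k+\big[L^{(k)}_\eta-sW_{k+1}\big]-sM_k.
\end{align*}

\paragraph*{Step 2: The one-step errors}
We claim that
\begin{align}
\label{eq: total}
    \sum_k\Big(\EB\big\|\EB[\EM_k|\FM_k]\big\|+\EB w(\EM_k)\Big)\to0.
\end{align}
By \eqref{eq: w_sum}, the terms of $\EM_k$ can be treated separately.
\begin{itemize}
    \item The first term has norm at most $C\eta(1+\Lambda(\xi_{k+1}))\|Z_{t_k}\|$. Here $\xi_{k+1}$ is independent of $Z_{t_k}$, so the expected cost is at most $\EB w(C\eta(1+\Lambda(\xi'))Z^*)$, with $\xi'$ a copy of $\xi$ independent of $Z$. This is $o(\eta)$ by \eqref{eq: w_small}. The conditional mean of the first term has norm at most $\eta Z^*\phi(Z^*/r)$, where
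    \begin{align*}
        \phi(u)=\sup\big\{\|\nabla h(\bar\theta(t)+y)-A_t\|:\ t\le T,\ \|y\|\le u\big\}.
    \end{align*}
    The function $\phi$ is bounded, since $h$ is Lipschitz, and $\phi(0+)=0$. Hence $\EB Z^*\phi(Z^*/r)\to0$.
    \item We have $\sum_k\EB\|J_k\|\le\EB\int_0^{T+1}\|A_tZ_t-A_{[t]}Z_{[t]}\|\,dt+\OM(s)$. This tends to zero by dominated convergence, because $Z$ has only countably many discontinuities.
    \item The last two terms are centered and independent of $\FM_k$. The third has expected cost $o(\eta)$ by Lemma~\ref{lem: coupling}. For the fourth, $\|M_k\|\le C(1+\Lambda(\xi_{k+1}))$ gives $\EB w(sM_k)\le Cs^2=o(\eta)$.
\end{itemize}
All the $o(\eta)$ bounds are uniform in $k$, and \eqref{eq: total} follows.

\paragraph*{Step 3: Uniform closeness}
Apply Lemma~\ref{lem: step} with $K=\Lambda(\xi_{k+1})$ and $\lambda=-\EB\Lambda(\xi)$. By \eqref{eq: w_small} and \eqref{eq: total},
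\begin{align*}
    \EB[V(D_{k+1})|\FM_k]\le(1+C\eta)V(D_k)+e_k,\qquad e_k\ge0,\qquad\sum_k\EB e_k\to0.
\end{align*}
Given $\varepsilon>0$, let $\tau$ be the first $k$ with $V(D_k)>\varepsilon$. Then $\EB V(D_{(k+1)\wedge\tau})\le(1+C\eta)\EB V(D_{k\wedge\tau})+\EB e_k$. Iterating and using Markov's inequality,
\begin{align*}
    \PB\Big(\max_kV(D_k)>\varepsilon\Big)\le\frac{e^{CT}}{\varepsilon}\Big(V(D_0)+\sum_k\EB e_k\Big)\to0.
\end{align*}
Since $r\|\bar\theta(t)-\bar\theta([t])\|=\OM(s)$ on $[0,T]$, we obtain, for every $T$,
\begin{align*}
    \sup_{t\le T}\Big\|r\big(\theta^\eta_{\lfloor t/\eta\rfloor}-\bar\theta(t)\big)-Z_{[t]}\Big\|\to0\quad\text{in probability}.
\end{align*}
Finally, for every c\`adl\`ag path $f$, the discretized paths $t\mapsto f([t])$ converge to $f$ in the $J_1$ topology \cite[Proposition VI.6.37]{JS}. Hence $Z_{[\cdot]}\Rightarrow Z$, and the theorem follows.\qed

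\section{Conclusion}
\label{sec: conclusion}

The limit theorems of \cite{BMY} follow from a coupling of one sample with one L\'evy increment and a one-step inequality. For the main theorem, the argument needs only strong convexity, a Hessian at the minimizer, an integrable Lipschitz constant and regular variation of the gradient at the minimizer. We have not pursued rates of convergence. These would require quantitative assumptions, in particular on the tail of $W$ in Lemma~\ref{lem: coupling}.

\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BGY} J.~Blanchet, P.~Glynn and W.~Yang. Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000, 2026.

\bibitem{BMY} J.~Blanchet, A.~Mijatovi\'c and W.~Yang. Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340, 2024.

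\bibitem{CJXX} P.~Chen, X.~Jin, Y.~Xiao and L.~Xu. Approximation of the invariant measure for stable SDE by the Euler--Maruyama scheme with decreasing step-sizes. arXiv:2310.05390, 2023.

\bibitem{Chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25:463--483, 1954.

\bibitem{DDB} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48:1348--1382, 2020.

\bibitem{GHK} J.~Gairing, M.~H\"ogele and T.~Kosenkova. Transportation distances and noise sensitivity of multiplicative L\'evy SDE with applications. arXiv:1511.07666, 2015.

\bibitem{GKS} B.~G{\l}owacki, R.~Kulik and P.~Soulier. Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184, 2026.

\bibitem{GKM} J.~Gonz\'alez C\'azares, D.~Kramer-Bang and A.~Mijatovi\'c. Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609, 2024.

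\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, second edition. Springer, 2003.

\bibitem{Kra} T.~P. Krasulina. On stochastic approximation processes with infinite variance. \emph{Theory Probab. Appl.} 14:522--526, 1969.

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22:400--407, 1951.

\bibitem{Sacks} J.~Sacks. Asymptotic distribution of stochastic approximation procedures. \emph{Ann. Math. Statist.} 29:373--405, 1958.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SY} K.~Sato and M.~Yamazato. Operator-selfdecomposable distributions as limit distributions of processes of Ornstein--Uhlenbeck type. \emph{Stochastic Process. Appl.} 17:73--100, 1984.

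\bibitem{SS} G.~Simons and W.~Stout. A weak invariance principle with applications to domains of attraction. \emph{Ann. Probab.} 6:294--315, 1978.

\bibitem{SSG} U.~\c{S}im\c{s}ekli, L.~Sagun and M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{Wang} H.~Wang, M.~G\"urb\"uzbalaban, L.~Zhu, U.~\c{S}im\c{s}ekli and M.~A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346, 2021.

\end{thebibliography}

\end{document}
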